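# Convergence of Hyperbolic Neural Networks Under Riemannian SGD and Adam Without Dynamic Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that Riemannian stochastic gradient descent and Riemannian Adam converge almost surely on regularized hyperbolic neural networks of any depth, with learning rates fixed in advance. Boundedness of the weights is proved for every sequence of batches. For gradient descent the rates need only stay below a constant, and for Adam no smallness condition is needed. The results cover the common activations, including ReLU, and for analytic activations the weights converge to a single critical point. An example shows that our growth condition on the activations cannot be relaxed by any power.

**Keywords** Hyperbolic neural network · Riemannian stochastic gradient descent · Riemannian Adam · Boundedness of iterates

**Mathematics Subject Classification** 53Z50 · 62L20 · 68T07

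## 1 Introduction

Hierarchical data often fit hyperbolic space better than Euclidean space, and the hyperbolic feed-forward neural networks (HFFNNs) of [10] are designed to learn from such data. Their biases lie on a manifold, so they are trained by Riemannian stochastic gradient descent (RSGD) [4] or Riemannian Adam (RAdam) [2].

Whiting, Wang and Xin [21] state that under RSGD the regularized loss of an HFFNN with $C^2$ activations converges and its gradient tends to zero. Their step size is recomputed at each iteration from a local Lipschitz constant, although their experiments suggest that this is unnecessary. Their theorems do not treat ReLU, momentum, RAdam, or convergence of the weights. The stochastic case also has a gap. Boundedness is deduced by averaging the decrease of the sampled loss over all samples, but the new iterate depends on the sample drawn, and the full loss need not decrease.

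General theory does not supply the missing bound. Riemannian results assume that the iterates stay in a compact set [4, 22], or impose global conditions on the gradient [4, 12, 16]. Euclidean bounds for SGD and Adam use a globally Lipschitz gradient or strong convexity [1, 8, 20]. For coercive losses, small steps give stability under reshuffling or with high probability [11, 23]. For Euclidean networks, bounds are known for shallow networks with bounded activations [24], and for deep ones with bounded activations and a clipped output layer [15]. Most recently, Nguegnang, Bah, Rauhut and Terstiege [14] proved almost sure convergence of SGD to the critical set for deep *linear* networks, with a penalty of degree at least twice the depth.

In this paper, we treat nonlinear networks of any depth, hyperbolic or Euclidean, with an arbitrarily weak quadratic penalty. For every sequence of batches, RSGD with momentum stays in a compact set if its steps are below a constant (Theorem 1). RAdam with a decaying learning rate does so however large the initial rate is (Theorem 2). This gives almost sure convergence, including for ReLU, and convergence of the weights in the analytic case (Theorem 3). Theorem 4 shows that our hypothesis on the activations is sharp on the scale of powers.

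We use an approximate Euler identity, as in the work of Cai et al. [5] on implicit bias, and we argue from the output layer downward, as in [15, 24]. Two points are new. First, the Möbius bias map satisfies such an identity uniformly up to the ideal boundary. Second, the radial part of each layer's gradient can be estimated from the later layers alone, even though the gradient itself cannot. The passage from boundedness to convergence adapts known methods [3, 6, 9, 18].

## 2 Background

### 2.1 Hyperbolic Neural Networks

We refer to [10, 19] for the geometry. The Poincaré ball $\mathbb D_c^n=\{x\in\mathbb R^n: c|x|^2<1\}$, with metric $4(1-c|x|^2)^{-2}I$, has curvature $-c$. Möbius addition and the exponential map at the origin are

$$x\oplus_c b=\frac{(1+2c\langle x,b\rangle+c|b|^2)x+(1-c|x|^2)b}{1+2c\langle x,b\rangle+c^2|x|^2|b|^2},\qquad \exp_0(u)=\frac{\tanh(\sqrt c|u|)}{\sqrt c|u|}\,u .$$

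The map $b\mapsto x\oplus_c b$ is an isometry, and $\exp_0$ is analytic with analytic inverse $\log_0$.

For a hyperbolic layer put $T_b(u)=\log_0(\exp_0(u)\oplus_c b)$. We also allow Euclidean layers, for which $b\in\mathbb R^n$ and $T_b(u)=u+b$. A network with input $x$ and coordinatewise activations $\sigma_j$ computes

$$h_0=\log_0x,\qquad h_j=\sigma_j\big(T_{b_j}(W_jh_{j-1})\big),\quad 1\le j\le k. \tag{1}$$

When all layers are hyperbolic, $\exp_0(h_k)$ is the HFFNN of [21].

The parameter $\theta$ lies in a product manifold $\mathcal M$ with $2k$ factors, called *blocks*. Matrices carry the Frobenius metric, and tangent vectors to $\mathcal M$ are measured in the product metric. We number the blocks from the output:

$$\theta^1=b_k,\quad\theta^2=W_k,\quad\theta^3=b_{k-1},\quad\dots,\quad\theta^{2k}=W_1 .$$

Let $\rho_r=\operatorname{dist}(0,\theta^r)$, $U_r=\rho_r^2/2$ and $\rho^2=\sum_r\rho_r^2$. Given inputs $x_1,\dots,x_N$, nonnegative $C^2$ functions $\ell_i$, and $\lambda>0$, the loss is

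$$\mathcal L=\frac1N\sum_{i=1}^N\mathcal L_i,\qquad \mathcal L_i(\theta)=\ell_i\big(h_k(x_i;\theta)\big)+\lambda\rho(\theta)^2 . \tag{2}$$

Hyperbolic biases are penalized by their hyperbolic distance to the origin. This makes $\mathcal L$ coercive, as the argument of [21] also requires.

**Definition 1** A locally Lipschitz activation $\sigma$ is *near-homogeneous* if there is $\Lambda$ such that

$$|s|\le\Lambda,\qquad|sz-\sigma(z)|\le\Lambda$$

for all $z\in\mathbb R$ and all $s$ in the Clarke subdifferential $\partial\sigma(z)$.

The identity, tanh, logistic, softplus, SiLU, GELU, ELU, ReLU and leaky ReLU functions are near-homogeneous. Indeed, at $\pm\infty$ each differs from an affine function by a term that decays at least exponentially, together with its derivative. The first six are analytic.

**Definition 2** The loss is of *type I* if, for some $A>0$ and all $i,h$,

$$|\nabla\ell_i(h)|\le A,\qquad\langle\nabla\ell_i(h),h\rangle\ge-A .$$

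It is of *type II* if the last layer is Euclidean and, for some $A>0$ and all $i,h$,

$$\langle\nabla\ell_i(h),h\rangle\ge A^{-1}|\nabla\ell_i(h)|^2-A .$$

The loss in the theorems of [21] has $\ell_i(h)=|\exp_0(h)-y_i|^2$. It is of type I, since $\exp_0(h)$, $D\exp_0(h)$ and $D\exp_0(h)h$ are bounded. Convex Lipschitz losses such as cross-entropy are also of type I, since $\langle\nabla\ell_i(h),h\rangle\ge-\ell_i(0)$. The loss $|h-y_i|^2$ after a Euclidean output layer is of type II.

### 2.2 Riemannian Training

Let $\mathcal G_i(\theta)$ be the set of vectors obtained from the chain rule for $\operatorname{grad}\mathcal L_i(\theta)$ when $\sigma'(z)$ is replaced, at each neuron, by any element of $\partial\sigma(z)$. These are the outputs of backpropagation. A *batch gradient* at $\theta$ is any convex combination of elements of $\bigcup_i\mathcal G_i(\theta)$. Batch gradients are bounded on compact sets.

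Put $\mathcal D(\theta)=\operatorname{conv}\big(\frac1N\sum_i\mathcal G_i(\theta)\big)$, and call $\theta$ *critical* if $0\in\mathcal D(\theta)$. For $C^1$ activations, $\mathcal D=\{\operatorname{grad}\mathcal L\}$.

Write $P_{\theta\to\theta'}$ for parallel transport along the geodesic. Starting from a given $\theta_1$ and $m_0=0$, we take a batch gradient $g_t$ at $\theta_t$ and set

$$m_t=\beta P_{\theta_{t-1}\to\theta_t}m_{t-1}+(1-\beta)g_t,\qquad\theta_{t+1}^r=\exp_{\theta_t^r}(-\gamma_tp_t^rm_t^r), \tag{3}$$

where $0\le\beta<1$. For RSGD, $p_t^r=1$, and plain RSGD is the case $\beta=0$. For RAdam, $v_0^r=0$, $\epsilon>0$, and

$$v_t^r=(1-\delta_t)v_{t-1}^r+\delta_t|g_t^r|^2,\qquad p_t^r=\frac1{\sqrt{v_t^r}+\epsilon}. \tag{4}$$

There is one second moment per block, as in [2]. Algorithm 4 of [21] is the case of constant $\delta_t=1-\beta_2$.

The sampling is *unbiased* if $(g_t)$ is adapted to a filtration $(\mathcal F_t)$ and $\mathbb E[g_t\mid\mathcal F_{t-1}]\in\mathcal D(\theta_t)$. This includes full batches and independent uniform mini-batches.

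We call the model *definable* if all $\sigma_j$ and $\ell_i$ are definable in one o-minimal expansion of the real exponential field. This holds for all the named activations, the two squared losses and cross-entropy [17]. We use the following result in the global coordinates $\log_0$, where $\mathcal L$ is then a composition of locally Lipschitz definable maps.

**Proposition 1** (Bolte and Pauwels [3]) *For a definable model, $\mathcal D$ has closed graph, and $\mathcal L$ takes finitely many values on the critical set. Along any absolutely continuous curve $\theta(s)$, for almost every $s$,*

$$\frac{d}{ds}\mathcal L(\theta(s))=\langle g,\dot\theta(s)\rangle\quad\text{for all }g\in\mathcal D(\theta(s)).$$

## 3 Convergence of HFFNNs Under RSGD and RAdam

We first bound the iterates and then prove convergence. The estimates on the network are Lemmas 1 and 2, at the end of the section. For nonsmooth activations we need the following special case of the main theorem of [6, Sect. 3].

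**Theorem** (Davis, Drusvyatskiy, Kakade and Lee) *Let $F$ be a locally bounded set-valued map on $\mathbb R^d$ with closed graph and nonempty convex values, and let $Z=\{x:0\in F(x)\}$. Let $x_{t+1}=x_t+\gamma_t(y_t+\xi_t)$ be a bounded sequence, where $\gamma_t>0$, $\sum\gamma_t=\infty$, $\sum\gamma_t^2<\infty$, the series $\sum\gamma_t\xi_t$ converges, and $y_t\in F(x_t')$ with $x_t'-x_t\to0$. Let $\varphi$ be continuous and bounded below, with $\varphi(Z)$ finite. Suppose that $\varphi$ is nonincreasing along every solution of $\dot x\in F(x)$, and nonconstant along those starting outside $Z$. Then $\varphi(x_t)$ converges and all limit points of $(x_t)$ lie in $Z$.*

**Theorem 1** *Let the activations be near-homogeneous, let the loss be of type I or II, and let $0\le\beta<1$. For every $R$ there are $\bar\gamma>0$ and a compact set $K\subset\mathcal M$ with the following property. If $\rho(\theta_1)\le R$ and $0\le\gamma_t\le\bar\gamma$ for all $t$, then the RSGD iterates stay in $K$, for every choice of batch gradients.*

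*Proof* We construct smooth functions $V_r\ge U_r$ and levels $B_r\ge1+\max_{\rho\le R}V_r$ such that every batch gradient $g$ at $\theta$ satisfies

$$\langle\operatorname{grad}V_r(\theta),g\rangle\ge1\quad\text{if }V_r(\theta)\ge B_r-1\text{ and }V_s(\theta)\le B_s\text{ for all }s<r. \tag{5}$$

Suppose that $V_s,B_s$ have been chosen for $s<r$. The conditions $V_s\le B_s$ bound $\rho_1,\dots,\rho_{r-1}$, so Lemma 2(a) holds on that set with some constant $C$.

For type I, the vector $q$ in that lemma is bounded, and we take $V_r=U_r$. For type II we take $V_r=U_r+2AC(U_1+U_2)$, so that Lemma 2(c) cancels the term $-C|q|^2$. In both cases, on that set,

$$\langle\operatorname{grad}V_r,g\rangle\ge2\lambda V_r-C'$$

for all $g\in\bigcup_i\mathcal G_i(\theta)$, and hence for all batch gradients. A large enough $B_r$ gives (5).

The set $K=\{V_r\le B_r\text{ for all }r\}$ is compact and contains $\theta_1$. Let $G$ bound the batch gradients on $K$. Let $H$ bound the gradients and Hessians of all $V_r$ within distance 1 of $K$. Choose an integer $n\ge1$ and then $\bar\gamma>0$ so that

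$$\beta^n(1+HG)\le\tfrac14,\qquad G\bar\gamma\le1,\qquad(n+1)HG\bar\gamma\le1,\qquad HG^2\bar\gamma\le\tfrac{1-\beta}4 .$$

Suppose that $\theta_1,\dots,\theta_t\in K$ but $V_r(\theta_{t+1})>B_r$ for some $r$. We have $|m_s|\le G$ for $s\le t$, so each step so far has changed $V_r$ by at most $HG\bar\gamma$. Hence $t>n$, and $V_r(\theta_s)\ge B_r-1$ for $t-n\le s\le t$.

Put $\psi_s=\langle\operatorname{grad}V_r(\theta_s),m_s\rangle$. By (3), (5) and the Hessian bound,

$$\psi_s\ge\beta\psi_{s-1}-HG^2\bar\gamma+(1-\beta),\qquad t-n<s\le t .$$

Since $\psi_{t-n}\ge-HG$, we obtain $\psi_t\ge1-\beta^n(1+HG)-\frac14\ge\frac12$. Taylor's formula along the geodesic gives

$$V_r(\theta_{t+1})\le V_r(\theta_t)-\tfrac12\gamma_t+\tfrac12HG^2\gamma_t^2\le B_r,$$

a contradiction. ∎

The steps in Theorem 1 may be constant, or may depend on the samples. For instance, take $C^2$ activations and the rule of [21] capped at $\bar\gamma$, namely $\gamma_t=\min(2/C_t,1/|g_t|,1/t,\bar\gamma)$ with $C_t$ the local Lipschitz constant of the batch gradient. Both $C_t$ and $|g_t|$ are bounded on $K$, so $\gamma_t=1/t$ after a deterministic time.

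**Theorem 2** *Let the activations be near-homogeneous and the loss of type I. Run RAdam with $\gamma_t=at^{-\alpha}$ and $\delta_t=\delta t^{-\kappa}$, where*

$$a>0,\qquad\tfrac12<\alpha\le1,\qquad0<\delta<1-\beta^2,\qquad0\le\kappa\le1 .$$

*For every $R$ there is a compact set that contains all iterates whenever $\rho(\theta_1)\le R$, for every choice of batch gradients.*

*Proof* The constants below do not depend on $t$, on the batches, or on $\theta_1$ with $\rho(\theta_1)\le R$. Fix a block $r$ and omit its superscript from $g,m,v,p$. Let $\eta_t=\gamma_tp_t$, let $d_t=\eta_t|m_t|$ be the step length in this block, and put $\omega=\beta/\sqrt{1-\delta}<1$.

Since $v_t\ge(1-\delta)v_{t-1}$, we have $\eta_t\le\eta_{t-1}/\sqrt{1-\delta}$. Therefore

$$\beta^{t-s}\eta_t\le\omega^{t-s}\eta_s\quad(s\le t),\qquad d_t\le\sum_{s\le t}\omega^{t-s}\eta_s|g_s| . \tag{6}$$

Also $\eta_s|g_s|\le\gamma_s/\sqrt{\delta_s}\le a/\sqrt\delta$. Thus the step lengths are bounded in every block, and $\rho(\theta_t)\le Ct$.

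We now argue by induction on $r$, assuming that $\rho_1,\dots,\rho_{r-1}$ are uniformly bounded along the iterates.

*Step 1: the step lengths are square summable.* We use a logarithmic estimate of the kind found in [7]. Lemma 2(b) gives $|g_t|\le Ct^k$. Hence $w_t=v_t+\epsilon^2$ and $l_t=\log(w_t/\epsilon^2)$ satisfy $0\le l_t\le C\log(t+1)$. By (4) and the inequality $1-x\le-\log x$,

$$\frac{\delta_t|g_t|^2}{w_t}\le1-\frac{(1-\delta_t)w_{t-1}}{w_t}\le l_t-l_{t-1}+\frac{\delta_t}{1-\delta}.$$

Since $p_t^2\le1/w_t$,

$$\sum_{t\le T}\eta_t^2|g_t|^2\le\frac{a^2}{\delta}\sum_{t\le T}t^{\kappa-2\alpha}(l_t-l_{t-1})+\frac1{1-\delta}\sum_{t\le T}\gamma_t^2 .$$

As $\kappa<2\alpha$ and $2\alpha>1$, summation by parts bounds the right side uniformly in $T$. Young's convolution inequality and (6) give $\sum_td_t^2\le C$.

*Step 2: the block is bounded.* On the $r$th factor let $V=\sqrt{1+\rho_r^2}$. The Hessian of $V$ has radial eigenvalue $V^{-3}$. Its other eigenvalues equal $\sqrt c\rho_r\coth(\sqrt c\rho_r)/V$ in the hyperbolic case and $1/V$ in the Euclidean case. So its norm is at most $H=1+\sqrt c$ everywhere.

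Write $V_t=V(\theta_t^r)$. Since $\operatorname{grad}V=V^{-1}\operatorname{grad}U_r$, Lemma 2(a) gives constants $C$ and $B\ge\sqrt{1+R^2}$ with

$$\langle\operatorname{grad}V(\theta_t^r),g_t\rangle\ge-C\,\mathbf 1_{\{V_t\le B\}} .$$

For $\psi_t=\langle\operatorname{grad}V(\theta_t^r),m_t\rangle$, with $\psi_0=d_0=0$, it follows that

$$\psi_t\ge\beta\psi_{t-1}-\beta Hd_{t-1}|m_{t-1}|-C\,\mathbf 1_{\{V_t\le B\}} .$$

Iterate this inequality, multiply by $\eta_t\le a/\epsilon$, and use (6). Taylor's formula then yields

$$V_{t+1}-V_t\le-\eta_t\psi_t+\frac H2d_t^2\le H\sum_{s\le t}\omega^{t-s}d_s^2+\frac{Ca}\epsilon\sum_{s\le t}\beta^{t-s}\mathbf 1_{\{V_s\le B\}} .$$

Given $T$, let $t_0\le T$ be the last time with $V_{t_0}\le B$. It exists because $V_1\le B$. For $t_0\le t<T$, the last sum is at most $\beta^{t-t_0}/(1-\beta)$. Summing over these $t$ gives

$$V_T\le B+\frac H{1-\omega}\sum_sd_s^2+\frac{Ca}{\epsilon(1-\beta)^2},$$

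which completes the induction. ∎

**Theorem 3** *Let the sampling be unbiased. Consider either RSGD as in Theorem 1, with deterministic nonincreasing steps $0<\gamma_t\le\bar\gamma$ satisfying $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, or RAdam as in Theorem 2 with $\kappa\ge\alpha$. The following hold almost surely.*

*(a) If the activations are $C^2$, then $\mathcal L(\theta_t)$ converges and $|\operatorname{grad}\mathcal L(\theta_t)|\to0$.*

*(b) If the activations and the $\ell_i$ are analytic, and $\gamma_t=at^{-\alpha}$ with $\frac23<\alpha\le1$, then $\theta_t$ converges to a critical point.*

*(c) If the model is definable, then $\mathcal L(\theta_t)$ converges and every limit point of $(\theta_t)$ is critical.*

*Proof* Identify $\mathcal M$ with $\mathbb R^d$ by using $\log_0$ on each hyperbolic factor. Let $Q_t$ multiply block $r$ by $p_t^r$, and set $\gamma_0=\gamma_1$. By Theorems 1 and 2, the quantities $\theta_t,g_t,m_t,v_t,Q_t,Q_t^{-1}$ have deterministic bounds. Smoothness of the exponential map and of parallel transport gives

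$$\theta_{t+1}=\theta_t-\gamma_tQ_tm_t+O(\gamma_t^2),\qquad m_t-\beta m_{t-1}=(1-\beta)g_t+O(\gamma_{t-1}),$$

with deterministic constants. We remove the momentum by the usual shift $\zeta_t=\theta_t-\frac\beta{1-\beta}\gamma_{t-1}Q_{t-1}m_{t-1}$. Then $\zeta_t-\theta_t=O(\gamma_{t-1})$ and

$$\zeta_{t+1}=\zeta_t-\gamma_tQ_{t-1}g_t+O(e_t),\qquad e_t=\gamma_{t-1}^2+(\gamma_{t-1}-\gamma_t)+\gamma_t|Q_t-Q_{t-1}| . \tag{7}$$

For RAdam, $p_t^r\le p_{t-1}^r/\sqrt{1-\delta_t}$, so $p_t^r-p_{t-1}^r\le C\delta_t\le C'\gamma_t$. Hence $|p_t^r-p_{t-1}^r|\le2C'\gamma_t-(p_t^r-p_{t-1}^r)$. Summation by parts now gives, for both algorithms,

$$\sum_{t=n}^Te_t\le C\Big(\gamma_{n-1}+\sum_{t=n}^T\gamma_{t-1}^2\Big). \tag{8}$$

Put $\bar g_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$. The martingale

$$\sum_t\gamma_tQ_{t-1}(g_t-\bar g_t) \tag{9}$$

is bounded in $L^2$, so it converges almost surely.

(a) Here $\bar g_t=\operatorname{grad}\mathcal L(\theta_t)$. Let $G_t=\langle\bar g_t,Q_{t-1}\bar g_t\rangle^{1/2}$, which is comparable to $|\bar g_t|$. Let $X_t=\langle\bar g_t,Q_{t-1}(\bar g_t-g_t)\rangle$, a martingale difference with $|X_t|\le C_1G_t$. Since $\mathcal L$ is $C^2$, (7) gives

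$$\mathcal L(\zeta_{t+1})-\mathcal L(\zeta_t)=-\gamma_tG_t^2+\gamma_tX_t+O(e_t). \tag{10}$$

The series $\sum\gamma_tX_t$ and $\sum e_t$ converge almost surely, and $\mathcal L\ge0$. Thus $\sum\gamma_tG_t^2<\infty$, and $\mathcal L(\theta_t)$ has a limit $\mathcal L_\infty$.

In particular $\liminf|\bar g_t|=0$. Moreover, $|\bar g_t|$ changes by $O(\gamma_t)$ per step. Each sufficiently late upcrossing of an interval $[s,2s]$ therefore adds at least a fixed multiple of $s^3$ to $\sum\gamma_tG_t^2$. There are finitely many upcrossings for each $s>0$, so $|\bar g_t|\to0$.

(b) We follow the Łojasiewicz approach of [9, 18]. Let $R_n=\sum_{t\ge n}\gamma_tG_t^2$ and $\tau_n=\sum_{t<n}\gamma_t$. By Hoeffding's lemma,

$$\exp\Big(\frac1{C_1^2\gamma_n}\sum_{t=n}^T\gamma_t\big(X_t-\tfrac12G_t^2\big)\Big),\qquad T\ge n,$$

is a supermartingale with mean at most 1. Its supremum exceeds $n^2$ with probability at most $n^{-2}$. By Borel–Cantelli, almost surely for all large $n$,

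$$\sum_{t\ge n}\gamma_tX_t\le\tfrac12R_n+2C_1^2\gamma_n\log n .$$

Fix such a sample path; constants may now depend on it. Since $2\alpha-1>1-\alpha$, we have $n^{1-2\alpha}\log n=O(\tau_n^{-\mu})$ for all $\mu>1$ close enough to 1. Summing (10) and using (8), we get

$$\tfrac12R_n\le\mathcal L(\theta_n)-\mathcal L_\infty+C\tau_n^{-\mu}. \tag{11}$$

The Łojasiewicz inequality [13] says that near any point $\theta_*$, an analytic function satisfies $|\mathcal L-\mathcal L(\theta_*)|^\vartheta\le C|\nabla\mathcal L|$ for some $\vartheta<1$. Cover the compact set of limit points, on which $\mathcal L=\mathcal L_\infty$, by finitely many such neighborhoods. For $\mu>1$ close enough to 1 and all large $n$, this gives

$$|\mathcal L(\theta_n)-\mathcal L_\infty|^{1+1/\mu}\le CG_n^2 .$$

Together with (11), it shows that each large $n$ satisfies

$$R_n\le C\tau_n^{-\mu}\qquad\text{or}\qquad R_{n+1}\le R_n-C^{-1}\gamma_nR_n^{1+1/\mu}.$$

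In the second case, convexity gives $R_{n+1}^{-1/\mu}\ge R_n^{-1/\mu}+\gamma_n/(C\mu)$, with the convention $0^{-1/\mu}=\infty$.

Let $n_j$ be the first index with $\tau_{n_j}\ge2^j$. Then $R_{n_j}=O(2^{-j\mu})$. This follows from monotonicity of $R_n$ if the first case occurs in $[n_{j-1},n_j)$, and otherwise by summing the last inequality over that interval. By Cauchy–Schwarz,

$$\sum_{n_j\le t<n_{j+1}}\gamma_tG_t=O\big(2^{j(1-\mu)/2}\big).$$

Hence $\sum\gamma_t|\bar g_t|<\infty$. By (7)–(9), $\zeta_t$ converges, and so does $\theta_t$. The limit is critical by (a).

(c) Let $Q(v)$ multiply block $r$ by $1/(\sqrt{|v^r|}+\epsilon)$. For RSGD take $Q=I$ and $v_t=0$. Let $B$ bound all the ratios $|v_t^r-v_{t-1}^r|/\gamma_t$. We apply the quoted theorem with

$$x_t=(\zeta_t,v_{t-1}),\qquad x_t'=(\theta_t,v_{t-1}),\qquad y_t=\Big(-Q_{t-1}\bar g_t,\frac{v_t-v_{t-1}}{\gamma_t}\Big),$$

$$F(\theta,v)=\big(-Q(v)\mathcal D(\theta)\big)\times[-B,B]^{2k},\qquad\varphi(\theta,v)=\mathcal L(\theta).$$

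The error series converges by (7)–(9). The set $Z$ consists of the pairs $(\theta,v)$ with $\theta$ critical, so $\varphi(Z)$ is finite by Proposition 1.

Along a solution, at almost every time, $\dot\theta=-Q(v)g$ for some $g\in\mathcal D(\theta)$, and $\frac d{ds}\mathcal L=-\langle g,Q(v)g\rangle\le0$. If the solution starts outside the closed set $Z$, this derivative is negative at almost all small times. All hypotheses of the quoted theorem therefore hold. ∎

The derivation of (8) and (10) did not use summability of the steps. Taking expectations for RSGD with $C^2$ activations and any constant step $\gamma\le\bar\gamma$ gives

$$\frac1T\sum_{t=1}^T\mathbb E|\operatorname{grad}\mathcal L(\theta_t)|^2\le C\Big(\frac1{\gamma T}+\gamma\Big),$$

with $C$ independent of $\gamma$ and $T$. The choice $\gamma=\bar\gamma/\sqrt T$ gives the rate $O(T^{-1/2})$.

It remains to prove the estimates on the network.

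**Lemma 1** *For each $u$, the map $b\mapsto T_b(u)$ is 1-Lipschitz from the bias manifold to $\mathbb R^n$. For every $B$ there is $C$ such that*

$$|D_uT_b(u)|\le C,\qquad|D_uT_b(u)\,u-T_b(u)|\le C$$

*for all $u\in\mathbb R^n$ and all $b$ with $\operatorname{dist}(0,b)\le B$.*

*Proof* The Euclidean case is immediate. In the hyperbolic case, $b\mapsto x\oplus_cb$ is an isometry. The derivative of $\log_0$ at $y$ has Euclidean norm $(1-c|y|^2)^{-1}$, which is less than the conformal factor. This proves the first claim.

For the second, rescale so that $c=1$. Then $|b|\le\bar b$ for some $\bar b<1$. Write $u=\tau\xi$ with $\tau>0$ and $|\xi|=1$, and put

$$s=e^{-2\tau},\qquad x=\exp_0u=\frac{1-s}{1+s}\,\xi,\qquad y=x\oplus_1b .$$

The denominator $\Delta=1+2\langle x,b\rangle+|x|^2|b|^2$ is at least $(1-\bar b)^2$ for $|x|\le1$. Thus $y$ is smooth in $(s,\xi,b)$ up to and including $s=0$, where the addition formula gives $y=\xi$.

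Choose $s_0\in(0,e^{-2}]$ so that $|y|\ge\frac12$ on the compact set $\{0\le s\le s_0,\ |\xi|=1,\ |b|\le\bar b\}$. On this set, $y/|y|=\xi+s\chi$ with $\chi$ smooth. The identities

$$1-|y|^2=\frac{(1-|x|^2)(1-|b|^2)}\Delta,\qquad1-|x|^2=\frac{4s}{(1+s)^2}$$

give $\operatorname{artanh}|y|=\tau+\phi$, where

$$\phi=\frac12\log\frac{(1+|y|)^2(1+s)^2\Delta}{4(1-|b|^2)}$$

is smooth on the same set. Consequently

$$E(u):=T_b(u)-u=\phi\,(\xi+s\chi)+\tau s\chi .$$

We have $|D_u\xi|\le1/\tau$ and $|D_us|=2s$, and $\tau^2s$ is bounded. Hence $|E|\le C$ and $|D_uE|\le C/\tau$ for $s\le s_0$. Since $D_uT_b=I+D_uE$ and $D_uT_b\,u-T_b=D_uE\,u-E$, both bounds hold for large $|u|$. The remaining pairs $(u,b)$ lie in a compact set, on which $T$ is smooth. ∎

**Lemma 2** *Let the activations be near-homogeneous and the loss of type I or II. For $g\in\mathcal G_i(\theta)$ write $q=\nabla\ell_i(h_k(x_i;\theta))$. For every $r$ and $B$ there is $C$ such that, whenever $\rho_1,\dots,\rho_{r-1}\le B$,*

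*(a) $\langle\operatorname{grad}U_r,g\rangle\ge2\lambda U_r-C(1+|q|^2)$;*

*(b) $|g^r|\le C(1+|q|)(1+\rho)^k$.*

*For type II there is also $C_0$ such that, on all of $\mathcal M$,*

*(c) $\langle\operatorname{grad}(U_1+U_2),g\rangle\ge2\lambda(U_1+U_2)+|q|^2/(2A)-C_0$.*

*Proof* Let $u_j=W_jh_{j-1}$ and $z_j=T_{b_j}(u_j)$. Let $S_j$ be the diagonal matrix of slopes chosen in layer $j$, and put $J_j=S_jD_uT_{b_j}(u_j)$. Backpropagation computes

$$q_k=q,\qquad q_{j-1}=W_j^\top J_j^\top q_j .$$

Write $g^r=2\lambda\operatorname{grad}U_r+\tilde g^r$, and note that $|\operatorname{grad}U_r|=\rho_r$. If $\theta^r=W_j$, then $\tilde g^r=J_j^\top q_jh_{j-1}^\top$. If $\theta^r=b_j$, then $|\tilde g^r|\le\Lambda|q_j|$ by the first claim of Lemma 1.

In any layer $l$ with $\operatorname{dist}(0,b_l)\le B$, Lemma 1 and Definition 1 give $|J_l|\le C$ and

$$|J_lu_l-h_l|\le|S_l|\,|D_uT_{b_l}(u_l)u_l-z_l|+|S_lz_l-\sigma_l(z_l)|\le C . \tag{12}$$

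These bounds do not depend on $u_l$. Let block $r$ belong to layer $j$. All blocks in layers $l>j$ are bounded by $B$, so $|q_l|\le C|q|$ for $l\ge j$.

If $\theta^r=b_j$, then

$$\langle\operatorname{grad}U_r,g\rangle\ge2\lambda\rho_r^2-C|q|\rho_r\ge\lambda\rho_r^2-\frac{C^2}{4\lambda}|q|^2,$$

which gives (a).

If $\theta^r=W_j$, then $b_j$ is bounded as well, so (12) holds for all $l\ge j$. For these $l$,

$$\langle q_{l-1},h_{l-1}\rangle=\langle q_l,J_lu_l\rangle\ge\langle q_l,h_l\rangle-C|q| .$$

Chaining these inequalities yields

$$\langle W_j,\tilde g^r\rangle=\langle q_j,J_ju_j\rangle\ge\langle q,h_k\rangle-C|q|\ge-A-C|q| ,$$

and (a) follows again.

Since $T_0(u)=u$, Lemma 1 gives $|T_b(u)|\le|u|+\operatorname{dist}(0,b)$. By induction in (1), $|h_l|\le C(1+\rho)^l$. The expressions for $\tilde g^r$ now give (b).

For (c), the last layer is Euclidean, so

$$\langle b_k,\tilde g^1\rangle+\langle W_k,\tilde g^2\rangle=\langle q,S_kz_k\rangle\ge\langle q,h_k\rangle-C|q|\ge\frac{|q|^2}{2A}-C_0 .$$

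The penalty contributes a further $4\lambda(U_1+U_2)$. ∎

## 4 Examples and Sharpness

### 4.1 Dependence on the Initialization

The threshold in Theorem 1 must in general depend on $R$. Take two scalar Euclidean layers with identity activations, squared loss, inputs $h_0=\pm1$ and labels 0. Run full-batch descent with $\beta=0$ from zero biases and equal weights. The biases stay zero, and the common weight obeys

$$w_{t+1}=w_t(1-2\lambda\gamma_t-2\gamma_tw_t^2).$$

Let $\gamma_t=at^{-\alpha}$ with $0\le\alpha\le1$. If $\gamma_tw_t^2\ge2$, then $|w_{t+1}|\ge3|w_t|$ and $\gamma_{t+1}w_{t+1}^2\ge2$. So training diverges whenever $aw_1^2\ge2$.

### 4.2 General Activations

If the bound on $z\sigma'(z)-\sigma(z)$ is relaxed by any power, then every power schedule can fail, however small its steps are.

**Theorem 4** *Let $0<\nu<1$ and $\lambda>0$. There is a bounded analytic activation $\sigma$ with bounded derivative and*

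$$|z\sigma'(z)-\sigma(z)|\le C(1+|z|)^\nu$$

*for which the following holds. For some HFFNN using $\sigma$ and the identity, some dataset with $\ell_i(h)=|\exp_0h-y_i|^2$, some unbiased sampling and some initial point, plain RSGD with $\gamma_t=at^{-\alpha}$ satisfies*

$$\mathbb P\big(\mathcal L(\theta_t)\to\infty\big)>0\qquad\text{for all }0<a\le\tfrac1{4\lambda},\ 0\le\alpha\le1 .$$

*Proof* Take $c=1$ and $k\ge3/\nu$ layers of width one, so that $T_b(u)=u+\operatorname{artanh}b$. All activations are the identity except the last, which is

$$\sigma(z)=\tfrac14\sin\Phi(z),\qquad\Phi(z)=z(1+z^2)^{(\nu-1)/2}.$$

As $z\to+\infty$, we have $\Phi(z)=z^\nu+o(1)$ and $z\Phi'(z)\sim\nu z^\nu$. So $\sigma$ has the stated properties. The function $f=\tanh\circ\,\sigma$ is odd, and $|f|\le\frac14$.

The data are the eight pairs $(h_0,y)$ with $h_0\in\{\pm1,\pm2^{1/\nu}\}$ and $y=\pm\frac12$. At each step draw, independently and uniformly, $X\in\{1,2^{1/\nu}\}$ and $Y\in[-\frac12,\frac12]$. Give weight $\frac14+\frac Y2$ to each of $\pm(X,\frac12)$, and weight $\frac14-\frac Y2$ to each of $\pm(X,-\frac12)$. Every data point has mean weight $\frac18$, so the sampling is unbiased.

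The batch loss is unchanged when all biases change sign, so biases that start at zero stay there. At zero biases it equals $(f(W_1\cdots W_kX)-Y)^2+\lambda\sum_jW_j^2$, up to a constant. Equal weights therefore stay equal. While nonzero, their common value obeys

$$\frac{w_{t+1}}{w_t}=1-2\lambda\gamma_t+\gamma_tZ\,(Y-f(z)),\qquad z=w_t^kX,\quad Z=\frac{2zf'(z)}{w_t^2}. \tag{13}$$

For every $\phi$ we have $\max(|\cos\phi|,|\cos2\phi|)\ge\frac12$. Since $k\nu-2\ge1$, there are $c_0>0$ and $w_*\ge32\lambda/c_0$ such that, whenever $|w_t|\ge w_*$, at least one value of $X$ gives $|Z|\ge c_0|w_t|$. Call such a value *good*. Start from $w_1=w_*$, and put $\Xi_t=\gamma_t|w_t|$.

*Step 1: $\Xi_t$ reaches any level $2M$ with positive probability.* Suppose $w_t\ge w_*$. With conditional probability at least $\frac1{16}$, the value $X$ is good and $Z(Y-f(z))\ge|Z|/8$. In that case (13) gives $w_{t+1}\ge w_t(1+c_0\gamma_tw_t/16)$. If also $\Xi_t<2M$, then

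$$\frac1{w_{t+1}}\le\frac1{w_t}-\frac{c_0\gamma_t}{16+2c_0M}.$$

Since $\sum\gamma_t=\infty$, a sufficiently long initial run of such steps, of deterministic length, forces $\Xi_t\ge2M$ at some time.

*Step 2: from a high level, $\Xi_t$ escapes with positive probability.* Let $M\ge aw_*$ and suppose $\Xi_t\ge M$, so that $|w_t|\ge w_*$. For real $s$ and $s'\ne0$, direct integration gives $\mathbb E|s+s'Y|^{-1/2}\le3|s'|^{-1/2}$. If $|\gamma_tZ|\le\frac14$, the ratio (13) is at least $\frac14$.

Using $\gamma_{t+1}\ge\gamma_t/2$, we conclude that

$$\mathbb E\big[(\Xi_{t+1}/\Xi_t)^{-1/2}\mid\mathcal F_{t-1},X\big]$$

is always at most 9, and is at most $5(c_0M)^{-1/2}$ for good $X$. By Jensen's inequality, for $M$ large,

$$\mathbb E\big[(\Xi_{t+1}/\Xi_t)^{-1/8}\mid\mathcal F_{t-1}\big]\le\tfrac12\,9^{1/4}+\tfrac12\,5^{1/4}(c_0M)^{-1/8}\le\tfrac9{10}.$$

Let $t_0$ be the first time with $\Xi_{t_0}\ge2M$, and condition on $t_0<\infty$. The process $(10/9)^{t-t_0}\Xi_t^{-1/8}$, $t\ge t_0$, stopped when $\Xi_t<M$, is a nonnegative supermartingale. By the maximal inequality, it is stopped with probability at most $2^{-1/8}<1$. It is almost surely bounded, so $\Xi_t\to\infty$ almost surely on the event that it is never stopped. On that event $|w_t|\to\infty$, and hence $\mathcal L(\theta_t)\to\infty$. ∎

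For arbitrary $C^2$ activations, the setting of [21], the dynamic step size can still be removed if the schedule is chosen to suit the model.

**Proposition 2** *For any $C^2$ activations and any loss (2), there is a deterministic nonincreasing schedule with $\gamma_t\le1/t$ and $\sum\gamma_t=\infty$ such that plain RSGD with unbiased sampling satisfies the conclusion of Theorem 3(a) almost surely, from every initial point.*

*Proof* Given a compact set $K$ and $n\ge1$, let $K'=\{\mathcal L\le n(1+\max_K\mathcal L)\}$, which is compact. Suppose that the iterate lies in $K$ at some time, and that from then on $\gamma_t\le\varepsilon/t\le1$.

Until the iterates leave $K'$, Taylor's formula gives $\mathbb E[\mathcal L(\theta_{t+1})\mid\mathcal F_{t-1}]\le\mathcal L(\theta_t)+C\gamma_t^2$. Thus $\mathcal L(\theta_t)+C\sum_{s\ge t}\gamma_s^2$, stopped on leaving $K'$, is a nonnegative supermartingale. For $\varepsilon$ at most some $\varepsilon(K,n)>0$, it starts below $1+\max_K\mathcal L$. The probability of leaving $K'$ is then at most $1/n$.

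Put $t_1=1$ and $\varepsilon_0=1$. Given the steps before time $t_n$, let $K_n$ be a compact set containing every possible $\theta_{t_n}$ with $\rho(\theta_1)\le n$. Set $\varepsilon_n=\min(\varepsilon_{n-1},\varepsilon(K_n,n))$. Use $\gamma_t=\varepsilon_n/t$ for $t_n\le t<t_{n+1}$, choosing $t_{n+1}$ so that these steps sum to at least 1.

From any initial point, the iterates are bounded with probability at least $1-1/n$ for all large $n$, hence almost surely. Now apply the proof of Theorem 3(a) to the process stopped on leaving $\{\rho\le j\}$, for each integer $j$. ∎

## 5 Conclusion

A quadratic penalty keeps the training of HFFNNs with the usual activations in a compact set, at any depth and for any order of the samples. As a result, RSGD and RAdam converge almost surely with learning rates chosen in advance.

The RSGD threshold $\bar\gamma$ is a worst-case constant that deteriorates rapidly with depth, and we do not propose it as a practical learning rate. RAdam needs no such threshold. Our RAdam results are limited to losses of type I, and its convergence, unlike its boundedness, is proved only when $\delta_t=O(\gamma_t)$. We do not know whether Theorem 2 extends to losses of type II.
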